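# L-BFGS Trust-Region Methods Can Fail on Convex Programs With One Linear Equality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study limited-memory BFGS (L-BFGS) trust-region methods for problems with linear equality constraints. The methods use the standard scaling $\gamma_k=\mathbf y_{k-1}^T\mathbf y_{k-1}/\mathbf s_{k-1}^T\mathbf y_{k-1}$ and store every pair of positive curvature. For each memory length we construct a problem with three variables and one constraint on which they fail from an open set of feasible starting points. The objective is $C^\infty$ with bounded Hessian, and its restriction to the feasible set is convex with compact level sets. Every full quasi-Newton step is accepted, yet no limit point is critical. If the gradient is $L$-Lipschitz and the restriction is $\mu$-strongly convex, we show that the worst-case iteration count, for fixed memory and a positive acceptance threshold, is of exact order $\kappa^2\log(1/\varepsilon)$, where $\kappa=L/\mu$. Computing $\gamma_k$ from the projected gradient difference restores convergence and replaces $\kappa^2$ by $\kappa$.

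**Keywords** Linear Equality Constraints · L-BFGS · Trust-Region Algorithm · Global Convergence · Worst-Case Complexity

## 1 Introduction

Consider the problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ f(\mathbf x)\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b, \tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has full row rank. We call (1) a *convex program* if $f$ is convex on the feasible set, and we write $f^*$ for the optimal value. Values of $f$ off the feasible set play no role in the problem, so no convexity is required there.

Brust, Marcia and Petra [3] proposed two L-BFGS trust-region methods for (1), with subproblems solved to high accuracy in the $\ell_2$ norm or in a shape-changing norm. Their convergence theorem assumes that the quasi-Newton matrices stay bounded. We ask whether the methods converge on convex programs without this assumption, and how fast.

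### 1.1 Existing results

For unconstrained smooth convex functions, Powell [15] proved that BFGS with a Wolfe line search converges. Liu and Nocedal [13] treated L-BFGS on strongly convex functions. Full-memory BFGS on (1) is equivalent to BFGS on the restricted function, so its theory carries over to convex programs; see [17] for complexity bounds.

Trust-region theory allows the model Hessians to grow linearly with the iteration number [16]. Complexity bounds under sublinear growth are given in [12]. L-BFGS matrices are bounded if the gradient is Lipschitz and nearly orthogonal pairs are discarded [5,10]. The algorithms in [3] state no such test. Their linear algebra was developed further in [4].

The counterexamples for BFGS of Dai [7,8] and Mascarenhas [14] are nonconvex. So is the recent example of Diao [9], which covers L-BFGS with any memory. Closest to our mechanism is the work of Asl and Overton [2], who showed that scaled L-BFGS with memory one can fail on a convex function that is nonsmooth and unbounded below. We know of no earlier failure of L-BFGS on a convex program with a Lipschitz gradient.

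### 1.2 Paper contribution

The standard scaling involves the component of the gradient normal to the feasible set. This component carries no information about the solution, and we show that it can stop the methods. For every memory length we prove the following.

1. Both methods of [3] fail on a smooth convex program with $n=3$ and $m=1$, from an open set of feasible starting points (Theorem 1). The matrices need grow only like $k^{1+\epsilon}$, just beyond the linear growth allowed in [16].
2. If $f$ is strongly convex on the feasible set and the acceptance threshold is positive, the worst-case iteration count is of exact order $\kappa^2\log(1/\varepsilon)$ (Theorems 2 and 3). Projected gradient descent needs only $O(\kappa\log(1/\varepsilon))$ iterations.
3. With a projected scaling and a positive acceptance threshold, the methods attain the gradient descent bounds up to a factor proportional to the memory (Theorem 3).

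Theorems 1 and 2 are the main results. Theorem 3 uses standard arguments (cf. [5,11]).

As in [7,8,14], the construction starts from a cycle. In ours, a long run of almost collinear steps clears the memory, so that any memory length can be handled. The normal derivative of $f$ then acts as a feedback law that makes the cycle attracting. Stabilization by periodic feedback is a known idea in control theory [1].

### 1.3 Outline

Section 2 describes the methods. Section 3 introduces a limiting iteration and constructs its cycle. Section 4 builds convex programs on which L-BFGS follows that cycle. Section 5 proves the three theorems, and Section 6 discusses their scope.

## 2 Background

### 2.1 Limited-memory quasi-Newton methods

Let $\mathbf g_k=\nabla f(\mathbf x_k)$, $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$ and $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$. A pair is stored when $\mathbf s_k^T\mathbf y_k>0$; otherwise the matrix is left unchanged. The L-BFGS matrix $\mathbf B_k$ with memory $l\ge1$ results from applying

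$$\mathbf B\mapsto \mathbf B-\frac{\mathbf B\mathbf s\mathbf s^T\mathbf B}{\mathbf s^T\mathbf B\mathbf s}+\frac{\mathbf y\mathbf y^T}{\mathbf s^T\mathbf y} \tag{2}$$

to $\gamma_k\mathbf I$ for the last $l$ pairs, oldest first. If fewer than $l$ pairs are available, all are used. The inverse form of (2) is

$$\mathbf H\mapsto \mathbf V^T\mathbf H\mathbf V+\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf y},\qquad \mathbf V=\mathbf I-\frac{\mathbf y\mathbf s^T}{\mathbf s^T\mathbf y}. \tag{3}$$

The *standard scaling* is

$$\gamma_k=\mathbf y_{k-1}^T\mathbf y_{k-1}/\mathbf s_{k-1}^T\mathbf y_{k-1}. \tag{4}$$

This is the definition in Section 2.1 and Appendix A of [3]. The pseudocode in [3] prints a different quotient, which we do not analyze.

Let the columns of $\mathbf Z$ be an orthonormal basis of the null space of $\mathbf A$, and put $\pi_k=\|\mathbf Z^T\mathbf g_k\|_2$. The *projected scaling* replaces the numerator of (4) by $\|\mathbf Z^T\mathbf y_{k-1}\|_2^2$. Following [3], we take $\mathbf B_0=\pi_0\mathbf I$.

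**Lemma 1** *If all iterates are feasible, then $\mathbf Z^T\mathbf B_k\mathbf Z$ is the L-BFGS matrix built from $\gamma_k\mathbf I$ and the pairs $(\mathbf Z^T\mathbf s_i,\mathbf Z^T\mathbf y_i)$.*

*Proof* Multiply (2) by $\mathbf Z^T$ and $\mathbf Z$, and use $\mathbf s_i=\mathbf Z\mathbf Z^T\mathbf s_i$. □

Thus normal derivatives of $f$ affect the model on the feasible set only through $\gamma_k$.

### 2.2 Trust-region methods

Define

$$Q(\mathbf s)=\mathbf g_k^T\mathbf s+\tfrac12\mathbf s^T\mathbf B_k\mathbf s,\qquad \rho(\mathbf s)=\frac{f(\mathbf x_k)-f(\mathbf x_k+\mathbf s)}{-Q(\mathbf s)}.$$

The *full step* minimizes $Q$ subject to $\mathbf A\mathbf s=\mathbf 0$. It equals $-\mathbf Z(\mathbf Z^T\mathbf B_k\mathbf Z)^{-1}\mathbf Z^T\mathbf g_k$ and satisfies $Q(\mathbf s)=\frac12\mathbf g_k^T\mathbf s$. The first full step has length one.

Both methods of [3] have the following form, with $0\le c_1\le c_2<1$ and $c_3,c_4\in(0,1)$.

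**Algorithm 1.** Start from a feasible point and a radius $\Delta=\Delta_0$. While $\pi_k>0$:

1. Accept the full step if $\|\mathbf s\|_2\le\Delta$ and $\rho(\mathbf s)>c_1$.
2. Otherwise minimize $Q$ subject to $\mathbf A\mathbf s=\mathbf 0$ and $\|\mathbf s\|\le\Delta$. If $\rho(\mathbf s)\le c_2$, set $\Delta=\min(c_3\|\mathbf s\|,c_4\Delta)$. Repeat until $\rho(\mathbf s)>c_1$.
3. Set $\mathbf x_{k+1}=\mathbf x_k+\mathbf s$, possibly enlarge $\Delta$, and update the matrix.

The norm in Step 2 is the $\ell_2$ norm or the shape-changing norm. We use only that, for $\mathbf A\mathbf s=\mathbf 0$,

$$\|\mathbf s\|\le\|\mathbf s\|_2\le\sqrt{2l+1}\,\|\mathbf s\|. \tag{5}$$

In Sections 3 and 4, the memory $l$ and the threshold $c_1<1$ are fixed.

## 3 A Limiting Iteration with an Attracting Cycle

### 3.1 The limiting iteration

Consider the function $t+h(z)$ of two variables, where $h''>0$. Write the steps as $\mathbf s_i=d_i(-p_i,1)^T$, with $d_i=z_{i+1}-z_i$. The gradient differences are then $\mathbf y_i=d_i(0,a_i)^T$, where

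$$a_i=\frac{h'(z_{i+1})-h'(z_i)}{d_i}.$$

Given a second function $\psi$, apply (3) to the singular initial matrix

$$\operatorname{diag}(\lambda_k,0),\qquad \lambda_k=\frac{a_{k-1}d_{k-1}^2}{(\psi(z_k)-\psi(z_{k-1}))^2}. \tag{6}$$

In Section 4, $\psi$ becomes the normal derivative and (6) arises as a limit of (4).

Here $\mathbf V_i=(1,p_i)^T(1,0)$. By induction over the pairs, the inverse matrix is

$$\operatorname{diag}(X_k,0)+\frac{(-p_{k-1},1)^T(-p_{k-1},1)}{a_{k-1}},$$

where

$$X_k=\lambda_k+\sum_{i=k-l+1}^{k-1}e_i,\qquad e_i=\frac{(p_i-p_{i-1})^2}{a_{i-1}}. \tag{7}$$

Multiplying by $-(1,h'(z_k))^T$ gives the full step:

$$z_{k+1}=z_k+\frac{p_{k-1}-h'(z_k)}{a_{k-1}},\qquad p_k=p_{k-1}+\frac{X_k}{d_k}. \tag{8}$$

Equations (6)–(8) define a map $\mathcal G$ on the states

$$\boldsymbol\zeta_k=(z_{k-l},\dots,z_k,\ p_{k-l},\dots,p_{k-1})\in\mathbb R^{2l+1}.$$

It is smooth wherever the denominators are nonzero. The reduction ratio of the step is

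$$\rho_k=\frac{2\,[p_kd_k-h(z_{k+1})+h(z_k)]}{(p_k-h'(z_k))\,d_k}. \tag{9}$$

### 3.2 Constructing the cycle

The cycle has period $2N$. In the rest of this section, asymptotic notation refers to $N\to\infty$ and is uniform in the indices.

Put $\omega=N^2$. Define $N$-periodic sequences $R_j$ and $\xi_j$ by

$$R_1=\omega^{N+4},\qquad R_{N-1}=-\omega^{-2N-2},\qquad R_j=\omega\quad(j=0,2,3,\dots,N-2),$$

$$\xi_j=\omega^{-2^{j/l}}\quad(2\le j\le N-1),$$

and by choosing $\xi_0=\xi_1>0$ so that

$$\prod_{j=0}^{N-1}(1+\xi_j)=\prod_{j=0}^{N-1}(1+R_j).$$

Since $(1+1/\omega)^N\to1$, we have $\xi_0\sim\omega^{N+1}$. Note also that $\prod_{j=0}^{N-1}R_j=-1$.

Set $d_0=a_{-1}=1$ and, for all integers $j$,

$$d_{j+1}=R_jd_j,\qquad a_j=\frac{1+\xi_j}{1+R_j}\,a_{j-1}.$$

Then $d_{j+N}=-d_j$ and $a_{j+N}=a_j>0$. Let

$$\bar z=\tfrac12\sum_{j=0}^{N-1}d_j,\qquad \bar v=\tfrac12\sum_{j=0}^{N-1}a_jd_j.$$

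Starting from $z_0=-\bar z$ and $v_0=-\bar v$, define

$$z_{j+1}=z_j+d_j,\qquad v_{j+1}=v_j+a_jd_j,\qquad p_j=v_{j+1}+a_jd_{j+1}.$$

These three sequences change sign when $j$ increases by $N$. With $\sigma_j=p_j-v_j$, the definitions give

$$\sigma_j=(1+R_j)a_jd_j=(1+\xi_j)a_{j-1}d_j,\qquad p_j-p_{j-1}=\xi_ja_{j-1}d_j. \tag{10}$$

In addition, $p_{N-1}=\bar v-1$, and $\bar v\to\infty$.

**Lemma 2** *For large $N$ there is an even $h\in C^\infty(\mathbb R)$ with $h''>0$, equal to $z^2/2$ for large $|z|$, such that*

$$h'(z_j)=v_j,\qquad h''(z_j)=a_j\qquad\text{for all }j.$$

*The ratios (9) exceed $c_1$.*

*Proof* Let $0\le j\le N-2$. Then $0<d_j\le d_{N-1}/\omega$. By (10), $\sigma_{j+1}\ge\sigma_j/(1+1/\omega)$. Hence

$$0<a_jd_j\le\sigma_j/\omega\le(1+o(1))\,a_{N-1}d_{N-1}/\omega.$$

The last term therefore dominates each of the sums defining $\bar z$ and $\bar v$. Consequently

$$-\bar z=z_0<\dots<z_{N-1}\sim-\bar z,\qquad -\bar v=v_0<\dots<v_{N-1}\sim-\bar v.$$

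So the $2N$ points $(z_j,v_j)$ are symmetric about the origin, and both coordinates are strictly ordered in the same way. Interpolate them by an odd smooth function $h'$ with positive derivative, with slope $a_j$ at $z_j$, and equal to $z$ for large $|z|$. A suitable primitive is $h$.

For $0\le j\le N-2$, convexity gives

$$\rho_j\ge\frac{2(p_j-v_{j+1})}{\sigma_j}=\frac{2R_j}{1+R_j}>1.$$

For $j=N-1$, evenness gives

$$|h(z_N)-h(z_{N-1})|\le\bar v\,(z_{N-1}-z_0)=o(\bar v\bar z).$$

Since $p_{N-1}\sim\bar v$, $\sigma_{N-1}\sim2\bar v$ and $d_{N-1}\sim2\bar z$, we get $\rho_{N-1}\to1$. The other half-period follows by symmetry. □

The first equation in (8) now holds. Put $F_j=a_{j-1}d_j^2$. By (10), $e_j=\xi_j^2F_j$, and the second equation in (8) requires $X_j=\xi_jF_j$. We therefore define

$$\lambda_k=\xi_kF_k-\sum_{i=k-l+1}^{k-1}\xi_i^2F_i. \tag{11}$$

To realize these numbers through (6), we must show that they are positive.

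**Lemma 3** *We have $\lambda_k\sim\xi_kF_k$. In particular, $\lambda_k>0$ for large $N$.*

*Proof* All these sequences are $N$-periodic. From $F_0=1$ and $F_{j+1}/F_j=(1+\xi_j)R_j^2/(1+R_j)$ we obtain the following asymptotic values.

| | $j=0$ | $j=1$ | $2\le j\le N-1$ |
|---|---|---|---|
| $F_j$ | $1$ | $\omega^{N+2}$ | $\omega^{3N+5+j}$ |
| $X_j$ | $\omega^{N+1}$ | $\omega^{2N+3}$ | $\omega^{3N+5+j-2^{j/l}}$ |
| $e_j$ | $\omega^{2N+2}$ | $\omega^{3N+4}$ | $\omega^{3N+5+j-2^{1+j/l}}$ |

It suffices to show $e_i=O(X_k/\omega)$ for $0\le k\le N-1$ and $k-l<i<k$.

- If $i\ge2$, this follows from $i\le k-1$ and $1+i/l>k/l$.
- If $i\in\{0,1\}$, then $k\le l$. The case $k=1$ is read from the table. For $2\le k\le l$, the exponent of $X_k$ is at least $3N+5$.
- If $i<0$, the exponent of $e_i=e_{N+i}$ is at most $4N+4-2^{N/l}<0$. Here $k<l$, so the exponent of $X_k$ is at least $N+1$. □

Let $D_j=d_{j-1}\sqrt{a_{j-1}/\lambda_j}$, so that $D_{j+N}=-D_j$. The nodes of one period are distinct. Hence there is an odd $\psi\in C_c^\infty(\mathbb R)$ with

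$$\psi(z_0)=-\tfrac12\sum_{j=1}^ND_j,\qquad \psi(z_j)-\psi(z_{j-1})=D_j.$$

Then (6) holds, and we have a periodic orbit $\boldsymbol\zeta_k^*$ of $\mathcal G$. The slopes $\psi'(z_0),\dots,\psi'(z_{N-1})$ remain free.

### 3.3 Stabilizing the cycle

**Lemma 4** *For large $N$, these slopes can be chosen so that the Jacobian of $\mathcal G^{2N}$ at $\boldsymbol\zeta_0^*$ has norm less than $1/2$.*

*Proof* Call a quantity *moderate* if it is $O(\exp(N^c))$ for some $c$. Call it *negligible* if it is $O(\exp(-N^c))$ for every $c$.

The numbers $d_j^{\pm1},a_j^{\pm1},v_j,p_j,\lambda_j$ are moderate. For $N-2l-2\le j\le N-1$, the numbers $\xi_j$ and $\xi_j/\xi_{j-1}$ are negligible. By (10) and Lemma 3, so are $p_j-p_{j-1}$, $X_j$, $\lambda_j$ and $\lambda_j/\lambda_{j-1}$.

Put $J=N-l-3$. Prescribing $\psi'(z_k)$ is equivalent to prescribing

$$\beta_k=-\frac{2\lambda_k\psi'(z_k)}{D_kd_k}.$$

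We take $\beta_k=0$ for $0\le k<N$, except for three moderate values $\beta_J,\beta_{J+1},\beta_{J+2}$ chosen below.

Denote first variations along the cycle by dots. Since $h''(z_{k-1})=a_{k-1}$, we have $\partial a_{k-1}/\partial z_{k-1}=0$. The first equation in (8) thus linearizes to

$$\dot z_{k+1}=\alpha_k\dot z_k+\dot p_{k-1}/a_{k-1},$$

where $\alpha_k$ is moderate and independent of $\psi$. From (6),

$$\frac{\dot\lambda_k}{d_k}=\beta_k\dot z_k+\frac{2\lambda_k\psi'(z_{k-1})}{D_kd_k}\,\dot z_{k-1}+\frac{\lambda_k}{d_k}\Big(\frac{\dot a_{k-1}}{a_{k-1}}+\frac{2\dot d_{k-1}}{d_{k-1}}\Big).$$

The coefficient in the middle term is a moderate multiple of $\beta_{k-1}(\lambda_k/\lambda_{k-1})^{3/2}$. It is therefore zero or negligible. In particular, all Jacobians of $\mathcal G$ along the cycle are moderate.

Now let $J\le k\le N-1$. The variation of each $e_i$ in (7) has the negligible factor $p_i-p_{i-1}$. The variation of $1/d_k$ in (8) is multiplied by the negligible number $X_k$. If we delete all negligible coefficients in these steps, we are left with

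$$\begin{bmatrix}\dot z_{k+1}\\ \dot p_k\end{bmatrix}=\mathbf M_k\begin{bmatrix}\dot z_k\\ \dot p_{k-1}\end{bmatrix},\qquad \mathbf M_k=\begin{bmatrix}\alpha_k&1/a_{k-1}\\ \beta_k&1\end{bmatrix}.$$

For $k=J$ and $k=J+2$, choose $\beta_k=a_{k-1}\alpha_k$. Then $\mathbf M_k=(1,a_{k-1})^T(\alpha_k,1/a_{k-1})$. The scalar

$$(\alpha_{J+2},1/a_{J+1})\,\mathbf M_{J+1}\,(1,a_{J-1})^T$$

is affine in $\beta_{J+1}$ with slope $1/a_{J+1}$. A moderate choice of $\beta_{J+1}$ makes it vanish, and then $\mathbf M_{J+2}\mathbf M_{J+1}\mathbf M_J=\mathbf 0$.

After the deletions, therefore, $\dot z_k=\dot p_{k-1}=0$ for $N-l\le k\le N$, whatever the initial variation. The product of the $N$ modified Jacobians is zero. Restoring the deleted coefficients changes it by a negligible amount, because a product of at most $N$ uniformly moderate matrices is moderate. Finally, $\mathcal G$ is odd, so the second half-period has the same Jacobian. □

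We now fix $N$, $h$ and $\psi$, and mark all quantities of the cycle with a star.

**Corollary 1** *For every $r>0$ there is $r'>0$ with the following property. Suppose that a finite or infinite sequence satisfies*

$$\|\boldsymbol\zeta_l-\boldsymbol\zeta_l^*\|_2\le r',\qquad \|\boldsymbol\zeta_{k+1}-\mathcal G(\boldsymbol\zeta_k)\|_2\le r'\quad(k\ge l).$$

*Then $\|\boldsymbol\zeta_k-\boldsymbol\zeta_k^*\|_2\le r$ for all $k\ge l$. If the errors tend to zero, so does $\boldsymbol\zeta_k-\boldsymbol\zeta_k^*$.*

*Proof* The map $\mathcal G$ is Lipschitz near the cycle, and $\mathcal G^{2N}$ halves distances near $\boldsymbol\zeta_0^*$. Between consecutive multiples of $2N$, the distance to the cycle is thus halved, up to a constant times the largest error in that period. Both claims follow by induction. □

## 4 Convex Programs That Follow the Cycle

The variables are $\mathbf x=(t,z,w)$, and the constraint is $w=0$. We identify feasible points with pairs $(t,z)$.

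### 4.1 The objective functions

Fix an integer $q\ge1$. For a small $\eta>0$, put

$$T(t)=\sqrt{1+t^2}-1,\qquad \theta(t)=\eta\,T'(t)^{2q}.$$

Choose three smooth functions of one variable:

- $h_0$ equals $h$ on $|z|\le\bar z+2$ and has support in $|z|<\bar z+3$;
- $W$ is even and convex, vanishes on $|z|\le\bar z+1$, has $W''>0$ on $\bar z+1<|z|<\bar z+4$, and has $W'=1$ on $z\ge\bar z+4$;
- $\chi$ has compact support, with $\chi(0)=0$ and $\chi'(0)=1$.

For $K\ge1$ and $\psi_0\in C_c^\infty(\mathbb R^2)$, both chosen in Section 4.3, define

$$\begin{aligned}\varphi(t,z)&=t+2T(t)+\theta(t)h_0(z)+KW(z),\\ f(t,z,w)&=\varphi(t,z)+\chi(w)\big(\psi(z)+\psi_0(t,z)\big).\end{aligned} \tag{12}$$

We also need a strongly convex version. Let $\varphi^+$ equal $\varphi$ for $t\ge0$ and $t+KW(z)$ for $t\le0$. For $\nu\ge0$, put $u=1+\nu t$ and

$$\begin{aligned}\varphi_\nu&=\varphi^++\tfrac\nu2t^2+\nu u^2h(z/u),\\ f_\nu&=\varphi_\nu+u^2\chi(w/u)\psi(z/u)+\chi(w)\psi_0(t,z).\end{aligned} \tag{13}$$

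For $u\le0$, we read $u^2h(z/u)$ as $z^2/2$ and $u^2\chi(w/u)\psi(z/u)$ as zero. Note that $f_0=f$ on $t\ge0$.

**Lemma 5** *There is $\eta>0$ such that the following hold for all $K\ge1$ and all $\psi_0$.*

(a) *The function $f$ is $C^\infty$, is bounded below, and has a bounded Hessian. Its restriction $\varphi$ is convex with compact level sets.*

(b) *For small $\nu>0$, the gradient of $f_\nu$ has a Lipschitz constant independent of $\nu$. The restriction $\varphi_\nu$ is $c_0\nu$-strongly convex, with $c_0>0$ independent of $\nu$. Its minimum is $-1/(2\nu)$, attained at $(-1/\nu,0)$.*

*Proof* (a) Only convexity is not immediate. We have $|T'|\le1$, $0<T''\le1$ and $|T'''|\le3T''$. Hence

$$|\theta''|\le C\eta T'',\qquad \theta'^2\le C\eta\theta T''.$$

For $|z|\ge\bar z+3$ the Hessian of $\varphi$ is diagonal and nonnegative. For $|z|\le\bar z+3$ and small $\eta$,

$$\varphi_{tt}\ge T'',\qquad \varphi_{zz}\ge\theta\min h'',\qquad \varphi_{tz}^2\le C\eta\theta T''.$$

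The middle inequality uses $\theta\le\eta$ and the positive lower bound for $W''$ on $\bar z+2\le|z|\le\bar z+3$. So the Hessian is positive semidefinite for small $\eta$.

(b) The two pieces of $\varphi^+$ have the same value and gradient on $t=0$. Thus $\varphi^+$ is convex with a Lipschitz gradient.

The functions $u^2h(z/u)-z^2/2$ and $u^2\chi(w/u)\psi(z/u)$ are positively homogeneous of degree two in $(u,z)$ and $(u,z,w)$, respectively. They are smooth away from the origin, so their gradients are Lipschitz. Except at one point, the Hessian of $\varphi_\nu-\varphi^+$ is

$$\nu\begin{bmatrix}1+O(\nu^2)&O(\nu)\\ O(\nu)&h''(z/u)\end{bmatrix},$$

with $h''(z/u)$ read as $1$ for $u\le0$. This gives strong convexity. The gradient of $\varphi_\nu$ vanishes at $u=z=0$. □

We fix such an $\eta$.

### 4.2 Transforming the iteration

For feasible iterates $(t_i,z_i)$, put

$$u_i=1+\nu t_i,\qquad \theta_i=\theta(t_i^+)+\nu,\qquad t^+=\max(t,0).$$

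Assume $u_i>0$ and $\theta_i>0$. The *scaled state* $\boldsymbol\zeta_k$ is formed from the numbers

$$\hat z_i=\frac{z_i}{u_i},\qquad p_i=-\frac{t_{i+1}-t_i}{\theta_iu_i(\hat z_{i+1}-\hat z_i)}.$$

Let $\tau_k=\nu+\max_{k-l\le i\le k}t_i^+$.

**Lemma 6** *There is $r>0$ with the following property. Suppose that $\|\boldsymbol\zeta_k-\boldsymbol\zeta_k^*\|_2\le r$, that $\tau_k\le r$, and that $\psi_0$ vanishes at $\mathbf x_{k-1}$ and $\mathbf x_k$. Then the full step for $f_\nu$ with the standard scaling satisfies $u_{k+1},\theta_{k+1}>0$ and*

$$\boldsymbol\zeta_{k+1}=\mathcal G(\boldsymbol\zeta_k)+O(\tau_k),\qquad \rho(\mathbf s_k)>c_1,\qquad |\mathbf g_{k+1}^T\mathbf s_k|\le c_W|\mathbf g_k^T\mathbf s_k|,$$

*where $c_W<1$. Moreover,*

$$|t_{k+1}-t_k|=O(\theta_ku_k),\qquad f_\nu(\mathbf x_k)-f_\nu(\mathbf x_{k+1})\asymp\theta_ku_k^2,\qquad \gamma_k\asymp1/\theta_k. \tag{14}$$

*All constants are independent of $k$, $\nu$, $K$ and $\psi_0$.*

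*Proof* For the stored steps, boundedness of the scaled state gives $|t_{i+1}-t_i|=O(\theta_iu_i)$. Since $|\theta'(t)|=O(|t|)$, the ratios $u_{i+1}/u_i$ and $\theta_{i+1}/\theta_i$ are $1+O(\tau_k)$.

The stored steps lie in $|z|<\bar z+1$, where $W=0$ and $h_0=h$. Along them, (13) gives

$$\partial_tf_\nu=u_k(1+O(\tau_k)),\qquad \partial_zf_\nu=u_k\theta_k\big(h'(z/u_k)+O(\tau_k)\big). \tag{15}$$

For $i=k-1$ and $i=k$, we also have $\partial_wf_\nu(\mathbf x_i)=u_k(\psi(\hat z_i)+O(\tau_k))$.

By Lemma 1 we may work in the feasible plane. With $\mathbf S=\operatorname{diag}(\theta_k,1)$, substitute

$$\mathbf s=u_k\mathbf S\tilde{\mathbf s},\qquad \mathbf g=u_k\theta_k\mathbf S^{-1}\tilde{\mathbf g},\qquad \mathbf y=u_k\theta_k\mathbf S^{-1}\tilde{\mathbf y},\qquad \mathbf H=\theta_k^{-1}\mathbf S\tilde{\mathbf H}\mathbf S.$$

This preserves (3) and the equation $\mathbf s=-\mathbf H\mathbf g$. The initial inverse matrix becomes

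$$(\gamma_k\theta_k)^{-1}\operatorname{diag}(1,\theta_k^2). \tag{16}$$

Let $d_i,a_i,\lambda_k$ be computed from $\boldsymbol\zeta_k$ as in Section 3.1. Up to errors $O(\tau_k)$,

$$\tilde{\mathbf s}_i=d_i(-p_i,1)^T,\quad \tilde{\mathbf y}_i=d_i(0,a_i)^T,\quad \tilde{\mathbf g}_k=(1,h'(\hat z_k))^T,\quad (\gamma_k\theta_k)^{-1}=\lambda_k.$$

The last relation holds because the tangential part of $\mathbf y_{k-1}$ is $O(u_k\tau_k)$, so the normal part dominates the numerator of (4).

Near the cycle, all denominators are bounded away from zero. The scaled full step is therefore within $O(\tau_k)$ of the step (8). In particular it is bounded, so the ratio estimates and (15) extend to the new step. This gives positivity of $u_{k+1}$ and $\theta_{k+1}$, and the formula for $\boldsymbol\zeta_{k+1}$.

Integrating (15) along the step shows that the reduction ratio is $\rho_k^*+O(r)$. The quotient $\mathbf g_{k+1}^T\mathbf s_k/\mathbf g_k^T\mathbf s_k$ is $R_k/(1+R_k)+O(r)$, and $|R_k/(1+R_k)|<1$. Finally,

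$$-\mathbf g_k^T\mathbf s_k=\theta_ku_k^2(\sigma_k^*d_k^*+O(r)),\qquad \sigma_k^*d_k^*>0.$$

The cycle is finite, so all claims follow for small $r$. □

### 4.3 Starting from an empty memory

In this subsection the starting point is numbered $\mathbf x_{-1}$, so that the indices agree with those of the cycle.

**Lemma 7** *There are $K$, $\psi_0$, a length $\ell>0$ and a nonempty open set $U$ in the feasible plane with the following property for all small $\nu\ge0$. Start in $U$, take a projected steepest descent step of length $\ell$ on $f_\nu$, and then take full steps with the standard scaling. Then:*

- *every step has length at most $\ell$, has reduction ratio greater than $c_1$, and satisfies the slope inequality of Lemma 6;*
- *the hypotheses of Lemma 6 hold for all $k\ge l$.*

*Here the first step is regarded as the full step for $\mathbf B_{-1}=(\pi_{-1}/\ell)\mathbf I$.*

*Proof* We first treat $\nu=0$ and one starting point. Limits refer to a parameter $t_0\downarrow0$.

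*The first step.* Recall that $a_{-1}^*=1$ and $p_{-1}^*=-P$, where $P=\bar v-1>0$. With $\theta_0=\theta(t_0)$, set

$$\mathbf x_0=(t_0,z_0^*),\qquad \Lambda=\frac3{P\theta_0^2},\qquad \mathbf x_{-1}=\mathbf x_0+\Lambda(P\theta_0,1),\qquad K=\frac{1+2T'(t_{-1})}{P\theta_0}.$$

For small $t_0$, we have $\nabla\varphi(\mathbf x_{-1})=K(P\theta_0,1)$. So $\mathbf x_0-\mathbf x_{-1}$ is a steepest descent step. Let $\ell$ be its length.

Since $t_{-1}\to\infty$, we have $K\sim3/(P\theta_0)=\Lambda\theta_0$. The decrease in $\varphi$ and the number $-\mathbf g_{-1}^T\mathbf s_{-1}$ are both asymptotic to $K\Lambda$. The reduction ratio thus tends to $2$. The slope quotient tends to $0$.

Apply the substitution from Lemma 6 to this pair, and divide both vectors by $-\Lambda$, which does not change (3). The resulting vectors converge to $(-p_{-1}^*,1)^T$ and $(0,a_{-1}^*)^T$. In the limit, the first pair acts exactly as the corresponding pair of the cycle.

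*Filling the memory.* For $0\le k\le l-1$, provisionally take full steps with $\gamma_k=1/(\theta_0\tilde\lambda_k)$, where

$$\tilde\lambda_k=X_k^*-\sum_{i=0}^{k-1}e_i^*\ \ge\ \lambda_k^*>0.$$

At step $k$ the stored pairs have indices $-1,\dots,k-1$. The sum in (7) then runs over $0,\dots,k-1$, and the limiting value of $X_k$ is $X_k^*$.

By (15), (16) and induction, these scaled steps converge to those of the cycle. So do their reduction ratios and slope quotients. Hence $\boldsymbol\zeta_l\to\boldsymbol\zeta_l^*$, and for small $t_0$ the values of $\varphi$ decrease strictly.

The provisional $\gamma_k$ equals (4) if $\partial_wf$ changes between $\mathbf x_{k-1}$ and $\mathbf x_k$ by

$$\big(\gamma_k\mathbf s_{k-1}^T\mathbf y_{k-1}-\|\mathbf Z^T\mathbf y_{k-1}\|_2^2\big)^{1/2}.$$

The radicand depends only on the provisional iteration for $\varphi$. For $k\ge1$, it tends to $a_{k-1}^*(d_{k-1}^*)^2/\tilde\lambda_k>0$. For $k=0$, its two terms have orders $\theta_0^{-4}$ and $\theta_0^{-2}$. So it is positive for small $t_0$.

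Working backward from $\psi_0(\mathbf x_{l-1})=0$, we obtain prescribed values of $\psi_0$ at the distinct points $\mathbf x_{l-2},\dots,\mathbf x_{-1}$. Choose $\psi_0$ with these values and with compact support in

$$\{t>0,\ \varphi>\varphi(\mathbf x_{l-1})\}.$$

*All later steps.* Take $r$ from Lemma 6 and $r'$ from Corollary 1. Fix $t_0$ so small that $\|\boldsymbol\zeta_l-\boldsymbol\zeta_l^*\|_2<r'$, that $3t_0\le r$, and that the error $O(\tau_k)$ in Lemma 6 is below $r'$ whenever $\tau_k\le3t_0$. This fixes $K$, $\psi_0$ and $\ell$.

The first $l+1$ steps depend continuously on the starting point and on $\nu$. All strict inequalities above therefore persist for starting points in a neighborhood $U$ and for small $\nu$. In particular, $\varphi_\nu>\varphi_\nu(\mathbf x_{l-1})$ on the support of $\psi_0$, and $\varphi_\nu(\mathbf x_0)<2t_0$.

We continue by induction on $k\ge l$. As long as the objective decreases, the iterates avoid the support of $\psi_0$. Also $\varphi^+\ge t$ by convexity, so $\varphi_\nu\ge t-O(\nu)$. This gives $\tau_k\le3t_0$ for small $\nu$. Lemma 6 then provides the next decreasing step, and Corollary 1 keeps the next state within $r$ of the cycle.

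All steps after the first have lengths bounded independently of $t_0$, whereas $\ell\to\infty$. They are thus shorter than $\ell$ if $t_0$ was chosen small enough. □

Finally, we rescale all three variables so that $\ell=1$. We also translate them and shrink $U$ so that $\|\mathbf x\|_2\ge1$ on $U$. Full steps with the standard scaling are invariant under these changes.

For every $\Delta_0\ge1$, including the choice $\Delta_0=\|\mathbf x_0\|_2$ of [3], Algorithm 1 then generates the iterates of Lemma 7 and never enters Step 2. The proofs below keep the original coordinates.

## 5 Convergence Analysis

### 5.1 Failure on a convex program

**Theorem 1** *Let $l\ge1$, $c_1\in[0,1)$ and $\epsilon>0$. There is a problem (1) with $n=3$ and $m=1$ such that*

- *$f$ is $C^\infty$, is bounded below, and has a bounded Hessian;*
- *the restriction of $f$ to the feasible plane is convex with compact level sets.*

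*There is also a nonempty open subset $U$ of that plane such that, for every $\mathbf x_0\in U$ and $\Delta_0\ge1$, Algorithm 1 with the standard scaling behaves as follows.*

1. *Every full step is accepted, and $\mathbf s_k^T\mathbf y_k>0$.*
2. *The iterates are bounded, $\lim\pi_k>0$, and $\lim f(\mathbf x_k)>f^*$. In particular, no limit point is critical.*
3. *$\|\mathbf B_k\|_2=O(k^{1+\epsilon})$.*

*Proof* Take (12) with $1/(2q-1)\le\epsilon$. The properties of $f$ are given by Lemma 5(a).

Apply Lemma 7 with $\nu=0$. Since $\theta_k>0$, all iterates have $t_k>0$, where $f_0=f$. Statement 1 follows; the slope inequality gives $\mathbf s_k^T\mathbf y_k>0$.

For large $k$ we have $f(\mathbf x_k)\asymp t_k$. By (14),

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\asymp f(\mathbf x_k)^{2q}.$$

Thus $f(\mathbf x_k)\to0$, and the increments of $f(\mathbf x_k)^{1-2q}$ eventually lie between two positive constants. Hence $t_k\asymp k^{-1/(2q-1)}$.

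All limit points lie on the segment $t=0$, $|z|\le\bar z+1$. On this segment $\varphi=0$ and $\nabla\varphi=(1,0)$, so $f^*<0$. This proves statement 2.

By (14), $\gamma_k\asymp k^{1+1/(2q-1)}$. By (2) and (4),

$$\|\mathbf B_k\|_2\le\gamma_k+\sum_{i=k-l+1}^k\gamma_i,$$

which proves statement 3. □

### 5.2 A lower bound under strong convexity

We now use the following assumptions.

**A.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, with $L\ge\pi_0$, and $\Delta_0\ge1$.

**B.** The restriction of $f$ to the feasible set is $\mu$-strongly convex.

The two inequalities in A only normalize the initial matrix and radius. Put $\kappa=L/\mu$.

**Theorem 2** *For each $l\ge1$ and $c_1\in[0,1)$ there are $c,C,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there is a problem with $n=3$ and $m=1$, satisfying A and B with $L/\mu=\kappa$, on which Algorithm 1 with the standard scaling accepts every full step and*

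$$f(\mathbf x_k)-f^*\ \ge\ c\,e^{-Ck/\kappa^2}\,(f(\mathbf x_0)-f^*)\qquad\text{for all }k.$$

*This holds for a nonempty open set of feasible starting points. Near the solution, the restricted function has a $C\mu$-Lipschitz gradient.*

*Proof* Take $f_\nu$ from (13), with $U$ bounded. By Lemma 5(b), A and B hold with $L$ independent of $\nu$ and with $\mu$ a fixed multiple of $\nu$. Choose $\nu\asymp1/\kappa$ so that $L/\mu=\kappa$. Lemma 7 applies for large $\kappa$.

The iterates of the starting phase have $t_k>0$. Afterwards we use (14). If $t_k>0$, then $u_k\ge1$ and $u_{k+1}\ge1/2$. If $t_k\le0$, then $\theta_k=\nu$ and

$$u_{k+1}=u_k+\nu(t_{k+1}-t_k)\ge(1-C\nu^2)u_k.$$

Hence $u_k\ge\frac12(1-C\nu^2)^k$ for all $k$.

The distance from $\mathbf x_k$ to the minimizer is at least $u_k/\nu$. Strong convexity gives

$$f_\nu(\mathbf x_k)-f^*\ge\frac{c_0u_k^2}{2\nu}.$$

The initial gap is $1/(2\nu)+O(1)$, so the lower bound follows.

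Near the minimizer, $\varphi^+=t$. The last claim thus follows from the Hessian computed in Lemma 5(b). □

The last claim says that, near its solution, the problem on the feasible plane has a condition number bounded independently of $\kappa$. The slow asymptotic rate is caused by a term of $f$ that vanishes at every feasible point.

*Remark.* In Theorems 1 and 2, the unit steps satisfy the Armijo condition with constant $c_1/2$, which can be any number below $1/2$. Both theorems therefore also hold for L-BFGS with a backtracking line search that starts from the unit step. The steps satisfy the strong Wolfe condition with the constant $c_W<1$ of Lemma 6. That constant depends on $l$ and $c_1$, and we make no claim for a prescribed value such as $0.9$.

### 5.3 Upper bounds and the projected scaling

**Theorem 3** *Let $c_1>0$ and let A hold. Put $\bar c=\frac12c_1(1-c_2)\min(c_3,c_4)$.*

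1. *Under B, Algorithm 1 with the standard scaling satisfies*
$$f(\mathbf x_k)-f^*\le\Big(1-\frac{\bar c}{\kappa(\kappa+l)}\Big)^k(f(\mathbf x_0)-f^*).$$
2. *Under B, the projected scaling gives the same bound with $\kappa(l+1)$ in place of $\kappa(\kappa+l)$.*
3. *For a convex program whose initial feasible level set has finite diameter $D$, the projected scaling gives*
$$f(\mathbf x_k)-f^*\le\frac{2(l+1)LD^2}{\bar c\,k}\qquad(k\ge1).$$

*Proof* The restricted function is convex with an $L$-Lipschitz gradient. Hence

$$\|\mathbf Z^T\mathbf y_i\|_2^2\le L\,\mathbf s_i^T\mathbf y_i.$$

By Lemma 1 and (2), $\mathbf Z^T\mathbf B_k\mathbf Z\preceq(\gamma_k+lL)\mathbf I$. The projected scaling has $\gamma_k\le L$. Under B, the standard scaling has $\gamma_k\le L^2/\mu$. So $\mathbf Z^T\mathbf B_k\mathbf Z\preceq\Gamma\mathbf I$, with $\Gamma=(l+1)L$ or $\Gamma=(\kappa+l)L$, respectively.

By (5), the trust region contains the feasible Euclidean ball of radius $\Delta$. Comparison with the Cauchy step [6] gives

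$$-Q(\mathbf s)\ge\tfrac12\pi_k\min(\pi_k/\Gamma,\Delta). \tag{17}$$

If the radius is reduced, then $\rho(\mathbf s)\le c_2$. Since $\mathbf B_k\succ\mathbf 0$,

$$-(1-c_2)Q(\mathbf s)\le\tfrac L2\|\mathbf s\|_2^2\le\Gamma\|\mathbf s\|^2.$$

Together with (17) and $\Delta\ge\|\mathbf s\|>0$, this yields $\|\mathbf s\|\ge(1-c_2)\pi_k/(2\Gamma)$.

Let $\underline\pi_k=\min_{j\le k}\pi_j$. Since $\Delta_0\ge\pi_0/\Gamma$, every radius used in iteration $k$ is at least $(\bar c/c_1)\underline\pi_k/\Gamma$. In particular, Step 2 terminates. By (17),

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\frac{\bar c\,\underline\pi_k^2}{2\Gamma}.$$

The objective values decrease, so under B we have $\underline\pi_k^2\ge2\mu(f(\mathbf x_k)-f^*)$. This proves statements 1 and 2.

For a convex program, $\underline\pi_k\ge(f(\mathbf x_k)-f^*)/D$. The reciprocal of the gap then increases by at least $\bar c/(2\Gamma D^2)$ per iteration, which proves statement 3. □

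For fixed $l$ and $c_1>0$, Theorems 2 and 3 match. With the standard scaling, reducing the gap by a factor $\varepsilon$ takes $\Theta(\kappa^2\log(1/\varepsilon))$ iterations in the worst case, for large $\kappa$ and small $\varepsilon$.

## 6 Conclusion

The boundedness hypothesis in the convergence theorem of [3] cannot be dropped, even for smooth convex programs with one constraint and compact feasible level sets. No fixed memory length prevents the failure. Accurate subproblem solutions and the choice of norm do not prevent it either, because the trust-region constraint never alters a step.

The examples assume exact arithmetic, and their constants deteriorate quickly with $l$. We make no claim about how often the behavior occurs in practice. The objectives are necessarily nonconvex off the feasible set, since global convexity gives $\gamma_k\le L$. Theorem 1 does not cover implementations that discard pairs by an angle test, whose matrices are bounded.

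The projected scaling is a simple remedy. It needs no threshold, and it uses only the projected gradients that the stopping test in [3] already computes.
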